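# Near-Optimal m-Best Tree Search with Several Consistent Heuristics of Different Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Dechter, Flerova and Marinescu showed that m-A* is optimally efficient among m-best algorithms that use the same heuristic. We remove the same-heuristic condition for search trees. A base heuristic comes free with each expansion, and $k$ further heuristics can be evaluated at fixed prices of at most $c$ expansions each. All are consistent. We count the total cost of expansions and evaluations, and compare with the best algorithm for the given instance, which may choose heuristics separately at every node. As in the original theorem, ties at the $m$-th best cost are set aside.

In this comparison m-A* and Lazy A* can lose a factor $\Omega(c)$. We give a deterministic algorithm that loses $O(k(1+\log\min\{c,d\}))$ on trees of depth $d$. For bounded branching factor, a randomized algorithm loses only $O(k)$ in expectation, plus an additive $O(kd^2c)$. The factor $k$ is optimal even for heuristics ordered by accuracy, and without an additive term the logarithm is necessary already for $k=1$. On graphs, or with inconsistent heuristics, a loss of $\Omega(c)$ is unavoidable.

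## 1 Introduction

The standard argument for Best-First search is its optimal efficiency. Dechter and Pearl (1985) proved this property for A*, and Dechter, Flerova and Marinescu (2012, Theorem 2) extended it to the $m$ best solutions. By their theorem, an exact algorithm with the same heuristic as m-A* cannot avoid any node that m-A* surely expands.

Usually several heuristics are available, and the more accurate ones take longer to compute. A competitor can then use an expensive heuristic exactly where it prunes a large subtree, and a cheap one elsewhere. The theorem does not cover such a competitor, and m-A* can be far worse than it.

This paper extends optimal efficiency to all such competitors, for search trees and consistent heuristics. Let there be $k$ priced heuristics, with largest price $c$. Our contributions are as follows.

1. We identify a quantity $V$ that every exact algorithm must pay on an instance without ties at the $m$-th best cost (Section 3). For $k=0$ this is the earlier theorem on trees.
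2. We present m-PA*, which coincides with m-A* for $k=0$ and pays at most $(3k+1)(5+\log_2\min\{c,d\})V$ (Section 3).
3. For bounded branching factor and a known depth bound $d$, we remove the logarithm. A randomized exact algorithm pays $O((k+1)(V+d^2c))$ in expectation (Section 4). With a fixed number of heuristics, the factor in front of $V$ is thus a constant, whatever the prices.
4. We prove that the factor $k$ is necessary, that the logarithm is necessary if no additive term is allowed, and that both the tree and the consistency assumptions are needed (Section 5).

Two lines of earlier work are closest to ours.

- Lazy A* (Zhang and Bacchus 2012; Tolpin et al. 2013) postpones an expensive heuristic until a node reaches the front of OPEN. It still evaluates that heuristic at every node it expands, and can lose a factor $\Omega(c)$ (Proposition 1).
- Selective max (Domshlak, Karpas and Markovitch 2012) and Rational Lazy A* (Tolpin et al. 2013; Karpas et al. 2018) skip evaluations using a learned classifier or a myopic estimate of their value. We know of no guarantee for these methods against the best choice of evaluations on an arbitrary instance.

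Section 7 discusses further work and the sources of our techniques.

## 2 Background

The search space is a finite rooted tree $T$ with nonnegative arc costs. Each path from the root has at most $d$ nodes, and each node has at most $b$ children. We write $T_v$ for the subtree of $v$ and $g(v)$ for the cost of the path to $v$. A node counts as its own ancestor. Goals are leaves, there are at least $m$ of them, and $C^*$ is the $m$-th smallest goal cost.

The heuristics $h_0,\dots,h_k$ are nonnegative, consistent, and zero at goals. Hence each $f_i=g+h_i$ is nondecreasing along paths and equals $g$ at a goal. The heuristics are *ordered* if $h_0\le\dots\le h_k$. We assume this only where stated.

**Costs.** Initially the root is generated and its $f_0$ value is known. An algorithm pays for two operations.

- *Visiting* a generated node costs 1. For a non-goal this is an expansion: it generates the children and reveals their $g$ and $f_0$ values and which of them are goals. A goal must be visited before it is output.
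- *Evaluating* $f_i$ at a generated node, for $i\ge1$, costs a positive integer $c_i$.

Put $c_0=0$ and $c=\max\{1,c_1,\dots,c_k\}$. As in the classical analysis, bookkeeping is not charged. An algorithm is *exact* if, on every instance and for all random choices, its output is a set of $m$ cheapest goals.

**Certificates.** For a threshold $q$, possibly $\infty$, the price of pruning $v$ is
$$p_q(v)=\min\{c_i: 0\le i\le k,\ f_i(v)>q\},\qquad \min\emptyset=\infty .$$
By consistency, $p_q$ is nonincreasing along paths.

A *region* is a connected set $P$ of nodes, and its highest node is its *top*. A *certificate* for $P$ is a set $A\subseteq P$, possibly empty, that is closed under taking parents within $P$. Its boundary $\partial A$ consists of the highest nodes of $P\setminus A$. Define
$$V(P,q)=\min_A\Big(|A|+\sum_{v\in\partial A}p_q(v)\Big).$$
This is finite and nondecreasing in $q$.

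Let $V=V(T,C^*)$, and let $V^-=V(T,q)$ for $q$ just below $C^*$. For $k=0$ these count the nodes with $f_0\le C^*$ and $f_0<C^*$, which m-A* possibly and surely selects. An instance is *tie-free* if exactly $m$ goals cost at most $C^*$ and no $f_i$ equals $C^*$ at a non-goal.

**Lemma 1.** *Let $P$ be a region.*

(a) *If $X\subseteq P$, $\alpha\ge1$, and $|X\cap T_v|\le\alpha\,p_q(v)$ for all $v\in P$, then $|X|\le\alpha V(P,q)$.*

(b) *Cut $P$ at a node $z\in P$ other than its top, obtaining $P_1=P\setminus T_z$ and $P_2=P\cap T_z$. Then $V(P_1,q)+V(P_2,q)\le V(P,q)+c$.*

*Proof.* Let $A$ be an optimal certificate. Every node of $X$ lies in $A$ or in the subtree of a boundary node, which gives (a).

If $z\in A\cup\partial A$, then $A$ divides into certificates for $P_1$ and $P_2$ with the same total cost. Otherwise $z$ is strictly below some $v\in\partial A$. Use $A$ for $P_1$ and the empty certificate for $P_2$. The latter costs $p_q(z)\le p_q(v)\le c$. ∎

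## 3 Best-First Search with Priced Heuristics

Neither ignoring an expensive heuristic nor always using it comes close to $V$.

**Proposition 1.** *For $k=m=1$ and every price $c$ there is a tie-free instance with $V\le2c+2$ on which m-A\* with $h_0$, m-A\* with $h_1$, and Lazy A\* all pay at least $c^2$.*

*Proof.* Attach to the root a goal of cost 1 and two goal-free subtrees with $c$ and $c^2$ nodes, using arcs of cost zero. Let $h_0=0$. Let $h_1$ be 2 on the larger subtree and 0 elsewhere. Pruning that subtree at its root gives the bound on $V$. Without $h_1$, all its $c^2$ nodes are expanded. The other two algorithms evaluate $h_1$ at all $c$ nodes of the smaller subtree. ∎

### 3.1 Algorithm m-PA*

The algorithm m-PA* ("priced A*") evaluates $f_i$ at most three times per $c_i$ visits. It does so at nodes that have already been visited, where one value may hold back many open nodes.

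Let $X$ be the set of visited nodes. A node of $X$ is *$i$-marked* once $f_i$ has been evaluated there. The *key* of a generated, unvisited node $v$ is the maximum of $f_0(v)$ and the values $f_i(u)$ at its $i$-marked ancestors $u$, over all $i\ge1$. Keys are updated whenever a node is marked.

For each $i\ge1$, the connected components of $X$ minus the $i$-marked nodes are the *$i$-blocks*. The *spine* of an $i$-block is the set of its nodes that have an $i$-marked descendant. Lemma 2 shows that a spine is a path. Each block has a counter. A newly visited node joins its parent's block, or starts a block with counter 0 if its parent is $i$-marked or absent.

**Algorithm 1: m-PA\***

1. Put the root in OPEN.
2. Remove a node $x$ of minimum key from OPEN, visit it, and put its children in OPEN. If $x$ is a goal, output it. Stop after $m$ outputs.
3. For $i=1,\dots,k$, add 1 to the counter of the $i$-block $B$ containing $x$. If the counter reaches $c_i$, *split* $B$ by $i$-marking:
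   - (a) the lowest node $z\in B$ whose subtree contains more than half of $B$;
   - (b) the lowest ancestor of $z$ on the spine;
   - (c) a middle node of the spine.

   Here "spine" means the spine before the split. If it is empty, omit (b) and (c). The remaining components of $B$ get counter 0.
4. Go to step 2.

We establish three properties: m-PA* is sound and complete; every exact algorithm pays at least $V$ on tie-free instances; and m-PA* pays at most $(3k+1)(5+\log_2\min\{c,d\})V$.

The next lemma holds for any order of visits, and for any choice of at most one spine node in step 3(c). Section 4 uses this freedom.

**Lemma 2.** *Fix $i\ge1$ and consider only $i$-marks and $i$-blocks.*

(a) *For each block $B$, at most one marked node $w$ has its parent in $B$. The spine is the path from the top of $B$ to that parent, and is empty if there is no such $w$.*

(b) *Every block has at most $2c_i$ nodes.*

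(c) *Every marked node has more than $c_i/2$ visited nodes in its subtree.*

(d) *The evaluations of $f_i$ cost at most $3|X|$.*

*Proof.* (a) We show by induction that the marked set is closed under lowest common ancestors (LCAs). This implies (a), because two marked nodes with parents in $B$ would have their LCA in $B$.

Consider a split of $B$, a new mark $x$, and an old mark $y$. If $y$ is below the top of $B$, then $y\in T_w$. The LCA of $x$ and $y$ is then the lowest spine ancestor of $x$, which is marked. Otherwise their LCA equals the LCA of $y$ and the marked parent of the top of $B$, which is an old mark. Finally, the LCA of two distinct new marks is one of the newly marked spine nodes.

(b) We maintain $|B|\le c_i+\mathrm{counter}(B)$. A visit preserves this inequality. Removing $z$ leaves components of size at most $|B|/2\le c_i$.

(c) At a split $|B|\ge c_i$, so the claim holds for $z$. The other new marks are ancestors of an old mark.

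(d) There are at most $|X|/c_i$ splits, each with at most three evaluations. ∎

By (a), the spine of a block does not change until that block is split.

### 3.2 m-PA* is Sound and Complete

**Theorem 1.** *m-PA\* outputs $m$ best solutions in order of cost. Every node it selects has key at most $C^*$, and in particular has $f_0\le C^*$.*

*Proof.* By consistency, the key of a node is at most the cost of any goal in its subtree, and the key of a goal equals its cost. Every unvisited goal has an ancestor in OPEN. So a selected goal is a cheapest unvisited one. Before the $m$-th output, some unvisited goal costs at most $C^*$, and hence the minimum key is at most $C^*$. ∎

### 3.3 What Every Algorithm Must Pay

The following proof adapts the adversary argument of Dechter and Pearl (1985).

**Theorem 2.** *Every run of an exact algorithm costs at least $V^-$, and at least $V$ on a tie-free instance. For ordered heuristics this holds even if the algorithm is exact only on ordered instances.*

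*Proof.* Let $A$ be the set of visited nodes and let $v\in\partial A$. Let $y$ be the largest $f$-value that the algorithm has seen on the path to $v$, including $f_0(v)$. We claim that $y\ge C^*$.

Suppose $y<C^*$. If $v$ is a goal, it costs less than $C^*$ and was not output, a contradiction. Otherwise, replace everything below $v$ by a single goal of cost $y$, which is possible since $y\ge g(v)$. On the path to $v$, replace every $f_i$ by $\min\{f_i,y\}$.

The heuristics remain nonnegative and consistent, and remain ordered if they were. Nothing seen by the algorithm changes, so it outputs the same $m$ goals. One of these costs at least $C^*$, while the cheaper new goal is omitted. This contradiction proves the claim.

Let $Z$ consist of the highest nodes at which a value at least $C^*$ was seen. Remove their subtrees from $A$. By the claim, the resulting certificate has boundary $Z$. The algorithm has paid for its nodes and for the values at $Z$, and hence has paid at least $V^-$.

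On a tie-free instance, $y=C^*$ would make $v$ an unvisited member of the unique set of $m$ best goals. So $y>C^*$, and the same construction with strict inequalities gives $V$. ∎

### 3.4 m-PA* is Nearly Optimally Efficient

**Theorem 3.** *Let $\lambda=5+\log_2\min\{c,d\}$. For every $q$, m-PA\* pays at most $(3k+1)\lambda\,V(T,q)$ before it selects a key greater than $q$. In particular, its total cost is at most $(3k+1)\lambda V$, and its cost while selecting keys below $C^*$ is at most $(3k+1)\lambda V^-$.*

*Proof.* Consider the run while the selected keys are at most $q$. By Lemmas 1(a) and 2(d), it suffices to prove $|X\cap T_v|\le\lambda p_q(v)$ for every $v$. If $f_0(v)>q$, nothing in $T_v$ is visited. So fix $i\ge1$ with $f_i(v)>q$, and consider $i$-marks and $i$-blocks.

A mark inside $T_v$ raises all keys below it above $q$. Therefore:

$(*)$ Every node visited in $T_v$ joins the block that contains $v$ at that time.

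Suppose that $T_v$ has at least $2c_i+1$ visited nodes and $v$ is unmarked. These nodes do not fit in one block, so $v$ has a marked descendant and lies on a spine. This spine has at most $\min\{2c_i,d\}$ nodes.

By $(*)$, the block of $v$ is split after at most $c_i$ further visits in $T_v$. If the split marks $v$, visits in $T_v$ end. Otherwise, follow the old spine down from $v$ to the first marked node, continuing to $w$ if necessary. By Lemma 2(a), the new spine of $v$ ends at the parent of that node. It is therefore a subpath of the old spine that avoids the middle node, and is at most half as long.

At most $\log_2\min\{2c_i,d\}+1$ such periods can occur. Thus
$$|X\cap T_v|\le 2c_i+1+c_i\big(\log_2\min\{2c_i,d\}+1\big)\le\lambda c_i .$$
The last two assertions follow from Theorem 1 and the definition of $V^-$. ∎

## 4 Randomized Search without the Logarithm

The logarithm comes from a binary search along a spine. It can be avoided when the threshold is known, because the order of visits is then free. We first treat this case, and then obtain suitable thresholds from randomly chosen regions.

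Both subroutines below treat a region $P$ as a tree of its own and ignore children outside $P$. Each call starts with an empty visited set $X$ and no marks, and we charge it for all its operations.

### 4.1 The Case of a Known Threshold

Call a generated, unvisited node *active* if its key is at most $q$. Procedure $\mathrm{Test}(P,q)$ runs until no node is active. It differs from Algorithm 1 in two further ways.

- **Selection.** Walk down from the top of $P$. At each visited node, consider the children whose subtrees contain an active node, and move to one whose subtree has the fewest visited nodes. Visit the active node reached.
- **Step 3(c).** A *leg* of a spine node is the subtree of a child that is neither on the spine nor $i$-marked. Instead of a middle node, mark the highest spine node with an active node in one of its legs, if there is one.

**Lemma 3.** *Throughout $\mathrm{Test}(P,q)$, the cost is at most $(3k+1)|X|$, and $|X\cap T_v|\le4p_q(v)$ for all $v\in P$. On completion, every goal in $P$ of cost at most $q$ has been visited, and*
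$$\tfrac12V(P,q)\le|X|\le4V(P,q).$$

*Proof.* The cost bound is Lemma 2(d). For the second claim, the case $f_0(v)>q$ is again immediate. Fix $i\ge1$ with $f_i(v)>q$. Statement $(*)$ still holds.

Suppose a node $x\in T_v$ is selected when $T_v$ already has at least $2c_i+1$ visited nodes. Then $v$ lies on the spine of a block $B$. All visited nodes of a leg of this spine belong to $B$, so a leg has at most $2c_i$ of them. If a spine node strictly above $v$ had an active node in a leg, the walk would not have continued towards $v$. Hence those legs contain no active node, and they never will again.

By $(*)$, $B$ is split after at most $c_i$ visits in $T_v$, counting $x$. At that time step 3(c) can only choose $v$ or a spine node below it. No node below the old mark $w$ is active, because $w\in T_v$. Every other active node of $T_v$ lies in a leg, and hence below the node chosen in step 3(c). After the split, $T_v$ therefore contains no active node. This gives $|X\cap T_v|\le3c_i+1\le4c_i$, and Lemma 1(a) gives $|X|\le4V(P,q)$.

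An unvisited goal of cost at most $q$ has an active ancestor, so none remains on completion.

Finally, let $Z$ consist of the highest nodes $u$ that are $i$-marked with $f_i(u)>q$ for some $i\ge1$. Remove their subtrees from $X$. A boundary node of the resulting certificate either has $f_0>q$ and price zero, or is some $u\in Z$. In the latter case its price is at most $2|X\cap T_u|$ by Lemma 2(c). These subtrees are disjoint, so the certificate costs at most $2|X|$. ∎

### 4.2 Finding a Threshold in One Region

Fix a positive integer $t$. Let $\kappa(P)$ be the least $q$ with $V(P,q)\ge t$, or $\infty$ if there is none.

**Lemma 4.** *$\kappa(P)$ can be computed at cost at most $(kd+1)t$. If finite, it equals $f_i(v)$ for some $i$ and some $v\in P$.*

*Proof.* Run Best-First search on $P$ with a different marking rule: evaluate $f_i(v)$ as soon as $|X\cap T_v|=c_i$. Stop at the $t$-th visit and return the key $q$ with which that node was selected. If $P$ is exhausted earlier, then $V(P,\infty)\le|P|<t$, and we return $\infty$.

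The selected keys are nondecreasing. Hence $|X\cap T_v|\le p_q(v)$ for all $v\in P$, and $V(P,q)\ge t$ by Lemma 1(a).

For $q'<q$, consider the moment just before the first key greater than $q'$ is selected. The visited set $X'$ has fewer than $t$ nodes, and all keys in OPEN exceed $q'$. Form a certificate as at the end of the proof of Lemma 3. Each $i$-marked node now has at least $c_i$ visited nodes in its subtree, so $V(P,q')\le|X'|<t$. Thus $q=\kappa(P)$.

The $i$-marked nodes at any one depth have disjoint subtrees, so there are at most $t/c_i$ of them. Each priced heuristic therefore costs at most $dt$. ∎

### 4.3 Algorithm m-RPS

Computing $\kappa$ costs about $d$ times as much as a test of the same size. The algorithm m-RPS ("randomized priced search") therefore shares each computed threshold among $\Theta(d)$ regions.

From now on we break ties by replacing $f_i(v)$ with the pair consisting of $f_i(v)$ and the sequence of child indices leading to $v$. Pairs are compared lexicographically, with prefixes first. Values remain nondecreasing along paths, all $f_i$ agree at a goal, and different nodes have different values. Lemmas 1–4 use only the order of the values, so they still apply. If $\tau$ is the value of the $m$-th goal, then $V(T,\tau)\le V$.

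Set
$$\theta=16(b+1)c,\qquad t=8(b+1)\theta,\qquad L=8(b+2)d .$$
The algorithm maintains a partition of $T$ into regions, represented by their tops. Each region has a *label*, and all its goals with value at most the label have been visited. Let $U$ be the value of the $m$-th best goal visited so far, or $\infty$ if there are fewer than $m$.

**Algorithm 2: m-RPS**

Start with the single region $T$, labelled $-\infty$. While some label is below $U$, perform the following *round*.

1. Place the $L$ regions with the smallest labels in $L$ slots. If there are fewer regions, leave the remaining slots empty.
2. Choose a uniformly random slot. Let $q=\kappa(P)$ for its region $P$, or $q=\infty$ if it is empty. Run $\mathrm{Test}(\cdot,q)$ on the region in every slot, aborting at $4t$ visits. A region *overflows* if its test reaches $4t$ visits, and is *busy* if it reaches $t/2$.
3. Accept $q$ if at most $2d$ regions overflow and, in case $q<\infty$, at least $d$ are busy. Otherwise repeat step 2.
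4. For each tested region that did not overflow, raise its label to $q$ if it is lower.
5. Choose at most $2d$ busy regions, including all that overflowed. If $q<\infty$, choose at least $d$. Cut each chosen region at a lowest node $z$ whose subtree received at least $4\theta$ visits in its test. Then cut at every child of its top that is still in the top's part. The top, now alone, gets label $\infty$. The other parts inherit the label.

When the loop ends, output the $m$ best visited goals.

**Lemma 5.** *Each execution of step 2 is accepted with probability at least $1/(8(b+2))$. In step 5, the cut at $z$ produces two regions with $V(\cdot,q)\ge\theta$.*

*Proof.* Order the slots so that their thresholds satisfy $\kappa_1\le\dots\le\kappa_L$, with $\infty$ for empty slots. The finite thresholds are distinct by Lemma 4. Suppose slot $j$ is chosen, where $d\le j\le2d$.

Every region in a later slot has $V(P,q)<t$, and does not overflow by Lemma 3. If $q$ is finite, each of the first $j$ regions has $V(P,q)\ge t$. Its test either overflows or completes with at least $t/2$ visits, so it is busy. Thus at least $d$ of the $L$ choices are accepted.

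A busy region has at least $4(b+1)\theta$ visited nodes. The subtree of $z$ contains at least $4\theta$ of them and at most $b(4\theta-1)+1\le4b\theta$. So $z$ is not the top, and each part contains at least $4\theta$ visited nodes. By Lemma 3 we may apply Lemma 1(a) to each part with $\alpha=4$. ∎

### 4.4 The Efficiency of m-RPS

**Theorem 4.** *For a tree with consistent heuristics and known bounds $b$ and $d$, m-RPS outputs $m$ best solutions at expected cost*
$$O\big((k+1)(V+d^2c)\big).$$
*The hidden constant depends only on $b$.*

*Proof.* Lemma 3 shows that the labels keep their stated meaning. At termination, all goals with value at most $U$ have been visited, so the output is correct.

Call a region *unfinished* if its label is below $\tau$. If there is none, then $U=\tau$ and the algorithm stops. Consider the first $R$ rounds, and divide them into three types.

*Type 1: the accepted $q$ is below $\tau$.* Let
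$$\Phi=\sum_P\max\{0,\ V(P,\tau)-\theta\},$$
summed over all current regions. Initially $\Phi\le V$. By Lemma 1(b), any cut increases $\Phi$ by at most $c$. If both parts have $V(\cdot,\tau)\ge\theta$, the change is at most $c-\theta$.

A round makes at most $2d(b+1)$ cuts. By Lemma 5 and monotonicity in $q$, a round of type 1 makes at least $d$ cuts of the second kind. If there are $R_1$ such rounds, then
$$0\le V+2d(b+1)cR-d\theta R_1,\qquad\text{so}\qquad R_1\le\frac{V}{d\theta}+\frac R8 .$$

*Type 2: $q\ge\tau$, and some unfinished region is not in a slot.* All $L$ slots then hold unfinished regions. Afterwards, only parts of overflowing regions among them can be unfinished, and there are at most $2d(b+2)=L/4$ such parts. So the number of unfinished regions falls by at least $3L/4$.

Labels never decrease, so any other round increases this number by at most $L/4$. It starts at 1. For the number $R_2$ of type 2 rounds we get
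$$\tfrac34LR_2\le1+\tfrac14L(R-R_2),\qquad\text{so}\qquad R_2\le1+\frac R4 .$$

*Type 3: $q\ge\tau$, and every unfinished region is in a slot.* Each unfinished region either receives a label at least $\tau$ or has its top cut off. The minimum depth of the top of an unfinished region therefore increases. It never decreases in any round, so there are at most $d$ rounds of this type.

Adding the three bounds gives, for every run,
$$R\le\frac{2V}{d\theta}+2d+2 .$$

By Lemmas 3 and 4, one execution of step 2 costs at most
$$(kd+1)t+4tL(3k+1)=O((k+1)dc).$$
By Lemma 5, a round has at most $8(b+2)$ such executions in expectation, whatever happened earlier. Multiplying by the bound on $R$ proves the theorem. ∎

**Corollary 1.** *For ordered heuristics, $k$ can be replaced by $\min\{k,\,1+\log_2c\}$ in Theorems 3 and 4, at the loss of a factor 2.*

*Proof.* From each price range $[2^j,2^{j+1})$, keep only the strongest heuristic. This at most doubles every $p_q(v)$. ∎

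## 5 Limits on Efficiency

All examples in this section have $m=1$ and $h_0=0$, and are tie-free. We use random instances, so by averaging it suffices to analyze deterministic algorithms.

### 5.1 The Impact of the Number of Heuristics

The next construction prices each evaluation at roughly its expected saving. Evaluations then help an algorithm by at most a constant factor, whereas a certificate pays only for the successful ones.

**Theorem 5.** *For every $k\ge1$ there are prices with $c\le4^k$ for which the following holds. If an exact randomized algorithm has expected cost at most $\rho V+o(2^d)$ on all tie-free binary trees with ordered consistent heuristics, then $\rho=\Omega(k)$.*

*Proof.* Let $\pi_i=2/(i+3)$ and $c_i=\lceil\pi_i4^i\rceil\le2\pi_i4^i$. Attach to the root a goal of cost 1 and a goal-free complete binary tree of height $D\ge2k$, using arcs of cost zero. This tree has $n=2^D$ leaves, and $d=D+2$.

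For $i=1,\dots,k$, each of its nodes of height $2i$ is *blocked* independently with probability $\pi_i$. Let $h_j(v)=2$ if $v$ has a blocked ancestor of height at most $2j$, and $h_j(v)=0$ otherwise. These heuristics are consistent and ordered.

*The algorithm's cost.* When $h_j(v)$ is evaluated, reveal the status of all ancestors of $v$ of height at most $2j$. Call a leaf *covered* if it has an ancestor revealed to be blocked. By the claim in the proof of Theorem 2, every one of the $n$ leaves must be visited or covered at termination.

Visits reveal nothing about blocking. An evaluation of $h_j$ reveals at most one new status for each $i\le j$, and new statuses are independent of the past. The expected number of newly covered leaves is thus at most
$$\sum_{i\le j}\pi_i4^i\le2\pi_j4^j\le2c_j .$$
Summing over all operations shows that the expected cost is at least $n/2$.

*The certificate's cost.* Let $A$ consist of the nodes without a blocked ancestor. For $0\le j\le k$ put
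$$s_j=\prod_{i=j+1}^k(1-\pi_i)=\frac{(j+2)(j+3)}{(k+2)(k+3)} .$$
For $j<k$, at most $2n/4^j$ nodes have height $2j$ or $2j+1$, and each lies in $A$ with probability at most $s_j$. At most $2n/4^k$ nodes have height at least $2k$. Including the root and the goal,
$$\mathbb E|A|\le2+2n\sum_{j=0}^k4^{-j}s_j=O(n/k^2).$$
The boundary consists of the highest blocked nodes. Its expected price is at most
$$\sum_{j=1}^k\frac n{4^j}\,s_j\pi_jc_j\le2n\sum_{j=1}^ks_j\pi_j^2\le\frac{8n}{k}.$$

Hence $\mathbb EV=O(n/k)$, and the assumed guarantee gives $n/2\le\rho\cdot O(n/k)+o(n)$. Let $D$ tend to infinity. ∎

So the factor in Theorem 4 is optimal up to a constant. Since $c\le4^k$, the same is true of the factor $\log c$ that Corollary 1 gives for m-RPS.

### 5.2 The Impact of the Unknown Threshold

**Theorem 6.** *Let $k=1$, let the price $c$ be a power of two, and let $16\le r\le c$. For every exact randomized algorithm there is a tie-free binary tree with consistent heuristics and $d\le r+\log_2c+2$ on which its expected cost is at least $\frac1{16}V\log_2r$.*

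*Proof.* Take a path $v_1,\dots,v_r$ of zero-cost arcs, with root $v_1$. To $v_j$ attach, by an arc of cost $r-j$, a complete binary tree $B_j$ with $c$ leaves and zero-cost arcs. Choose one of the $rc$ leaves uniformly, say in $B_J$, and give it a goal child by an arc of cost $1/2$. Let $h_1=r$ on the subtree of $v_{J+1}$, if that node exists, and $h_1=0$ elsewhere.

Here $C^*=r-J+1/2$. The trees $B_j$ with $j<J$ are pruned by $f_0$, and one evaluation prunes $v_{J+1}$. Hence $V\le r+2c+c\le4c$.

Until the chosen leaf is visited, the only information about it comes from evaluations, each of which has two possible answers. With a budget of $(c/2)\log_2r$, a deterministic algorithm has at most $\sqrt r$ possible answer sequences. For each of them it visits at most $(c/2)\log_2r$ leaves. It therefore finds the goal within this budget with probability at most $\log_2r/(2\sqrt r)\le1/2$. Its expected cost is at least $(c/4)\log_2r$. ∎

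For $r\ge\log_2c$ this is $\Omega(V\log\min\{c,d\})$. So Theorem 3 is tight for each fixed $k\ge1$, and Theorem 4 needs some additive term.

### 5.3 Inconsistent Heuristics and Graphs

**Proposition 2.** *Let $k=1$. Suppose we allow either* (a) *admissible but inconsistent heuristics on trees, or* (b) *consistent heuristics on acyclic graphs. Then every exact randomized algorithm pays $\Omega(c^2)$ in expectation on an instance that another exact algorithm solves at cost $O(c)$.*

*Proof.* In both cases the root has a goal child of cost 1, all other arcs cost zero, and $J$ is uniform in $\{1,\dots,c\}$. Unspecified heuristic values are zero.

(a) Attach a dead-end path $u_1,\dots,u_{c^2}$ to the root, and set $h_1(u_J)=2$.

(b) Give the root further children $u_1,\dots,u_c$ and $w_1,\dots,w_c$, and add all arcs $u_j\to w_l$. Each $w_l$ starts a separate dead-end path of $c$ nodes. Set $h_1=2$ on these paths and at $u_J$.

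An algorithm that guesses $J$ can verify optimality with $O(c)$ visits and one evaluation, at $u_J$. It is exact if it falls back on exhaustive search whenever the verification fails.

Conversely, a run of cost at most $c^2/2$ leaves some dead-end path incompletely visited. In case (b) we can also choose this path to contain no evaluated node. Unless $u_J$ was evaluated, we can hide a goal of cost zero at the end of the path and set $h_1=0$ on the path and at $u_J$. So the run can terminate only if it has evaluated $u_J$. With at most $c/2$ evaluations, this has probability at most $1/2$. ∎

## 6 Application to Graphical Models

Consider a weighted CSP with nonnegative costs, $N$ variables and bounded domains. Its OR search tree for a fixed variable ordering has $d=N+1$. A precompiled mini-bucket heuristic is consistent and can serve as $h_0$.

For $f_1,\dots,f_k$ we may take any lower bounds that are at least $g$, never decrease when a variable is assigned, and are exact on complete assignments. Examples are linear programming relaxations of different strengths, solved under the current partial assignment and charged a fixed price per call. Theorems 2 and 4 give the following.

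**Corollary 2.** *On such a model, m-RPS finds the $m$ best assignments at expected cost $O((k+1)(V+N^2c))$. If the instance is tie-free, every algorithm that is exact in the model of Section 2 and searches this tree with these bounds pays at least $V$, wherever it chooses to compute them.*

This corollary does not cover AND/OR decomposition or caching.

## 7 Related Work

Flerova, Marinescu and Dechter (2016) give the full analysis of m-A* for a single heuristic. Other work varies different parts of the setting. K* (Aljazzar and Leue 2011) reduces the work per solution on graphs. Chen et al. (2017) obtain near-optimal expansion counts among bidirectional algorithms. Helmert et al. (2019) and Borst et al. (2023) bound the overhead of searching in small memory. Fukunaga (2026) studies the final plateau, which we set aside. None of these results concerns the choice among heuristics with different prices.

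Comparing an algorithm with the cheapest certificate follows the priced information framework of Charikar et al. (2002). Paying for an evaluation after a comparable amount of cheap work is the rent-or-buy principle (Karlin et al. 1988). In a tree one must also decide where to evaluate. Our blocks resemble the tree clusters of Frederickson (1985) and Alstrup et al. (2005).

Section 4 borrows two further ideas. Solving one random subproblem and testing its value on the others appears in Chan (1999) and Borst et al. (2023). Charging each round either to useful work or to progress in depth follows the analysis of parallel Branch-and-Bound by Karp and Zhang (1993).

## 8 Conclusion

The optimal efficiency of m-A* compares algorithms that share one heuristic. For trees with consistent heuristics and fixed prices, and apart from ties, we have extended it to competitors that choose among heuristics at every node. For bounded branching factor, the best possible factor is $\Theta(k)$ when an additive term polynomial in the depth and the prices is allowed. Without an additive term, it is $\Theta(1+\log\min\{c,d\})$ for fixed $k\ge1$, over the range of parameters in Theorem 6.

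Two questions remain open. When $k$ grows and no additive term is allowed, our upper bound is the product of these two factors, while our lower bounds give only their maximum. We also do not know whether Theorem 4 can be achieved deterministically.
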